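# Sharp Regret Asymptotics for Thompson Sampling in Online Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer who prices several products out of limited shared inventory while learning demand from sales. Ferreira, Simchi-Levi and Wang (2015) proposed two Thompson sampling algorithms for this problem, TS-fixed and TS-update. For the first they stated a problem-dependent regret bound of $O(\sqrt T\log T\log\log T)$ under a non-degeneracy assumption.

We prove that TS-update has regret at most $(C^*+o(1))\log T$ whenever the linear programming relaxation has a unique dual solution and every price vector has positive expected revenue. The constant $C^*$ is explicit, and we give a matching lower bound. The best previously published bound for several resources, $O(\log T)$, needs a unique non-degenerate primal solution and does not identify the constant. We also show that both algorithms have regret $O(\sqrt T)$ with no assumption on the relaxation, and we compute the exact $\sqrt T$ coefficient of TS-fixed. These results use Beta posteriors for independent products and a joint posterior for correlated ones. A counterexample shows that this distinction is needed.

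**Keywords:** revenue management, demand learning, bandits with knapsacks, Thompson sampling, asymptotic optimality

## 1 Introduction

### 1.1 Motivation and Setting

A retailer who starts a season with fixed stock and unknown demand loses revenue in two ways. It tests prices that turn out to be poor, and it depletes its resources unevenly, so that valuable stock or selling time is left over.

Ferreira, Simchi-Levi and Wang (2015), henceforth FSW, address both losses with one rule: draw demand parameters from the posterior, solve a linear program (LP), and randomize over prices according to its solution. TS-fixed puts the initial inventory rate in the LP, and TS-update puts in the current rate. FSW's Theorem 1 bounds the regret of TS-fixed. They recommend TS-update on the strength of simulations, but leave its analysis open. They also leave open the problem-dependent lower bound. This paper addresses both questions.

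### 1.2 Literature Review

The known-demand problem goes back to Gallego and van Ryzin (1997). Jasin and Kumar (2012) show that re-solving a non-degenerate LP gives bounded loss. Table 1 lists the closest guarantees for unknown demand and several resources.

| Paper | Algorithm | Assumption on the LP | Regret |
|---|---|---|---|
| Besbes and Zeevi (2012) | explore, then exploit | none | $\tilde O(T^{2/3})$ |
| Badanidiyuru et al. (2013) | primal-dual | none | $\tilde O(\sqrt T)$ |
| FSW (2015) | TS-fixed | non-degenerate | $O(\sqrt T\log T\log\log T)$ |
| FSW (2018) | TS-fixed, TS-update | none | $O(\sqrt T)$, Bayesian |
| Flajolet and Jaillet (2015) | UCB | non-degenerate, known margin | $O(\log T)$ |
| Li et al. (2021) | two-phase | unique, non-degenerate | $O(\log T)$ |
| Theorem 1 | TS-update | unique dual | $(C^*+o(1))\log T$ |
| Theorem 2 | TS-fixed, TS-update | none | $O(\sqrt T)$ |
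| Theorem 3 | TS-fixed | unique, non-degenerate | $(\kappa^*+o(1))\sqrt T$ |

*Table 1: Regret bounds with limited inventory. Rows 1, 2 and 4 are problem-independent.*

Other fast rates cover narrower models. Sankararaman and Slivkins (2021) treat one resource and one optimal arm. Xu (2026) obtains $O(\log^3T)$ by re-solving in a contextual model with known consumption.

**Thompson Sampling.** Without inventory, Thompson sampling attains the lower bounds of Lai and Robbins (1985) and Burnetas and Katehakis (1996); see Kaufmann et al. (2012), Agrawal and Goyal (2013), and Riou and Honda (2020). The closest precedent for our constant is Luedtke et al. (2019), who prove optimality when costs are known and a single budget must hold in expectation in each round. Here consumption is random and unknown, and there are several hard constraints.

### 1.3 Overview of Main Contributions

Our main result is that TS-update is asymptotically optimal, including its leading constant. Compared with FSW's theorem, the rate falls from about $\sqrt T$ to $\log T$. Compared with Li et al. (2021), the constant becomes optimal, and multiple or degenerate primal solutions are allowed. We also give the sharp form of FSW's theorem for TS-fixed itself.

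Several tools are borrowed. The loss decomposition (1) appears in Li et al. (2021). Following the inventory rate until it leaves a neighborhood of its initial value is the method of Jasin and Kumar (2012). Comparing posterior probabilities through their ratio is due to Agrawal and Goyal (2013). Wang and Chen (2018) and Perrault et al. (2020) extend that device to sets of arms, and our Lemma 3 adapts their argument. The main new step is inequality (9), which shows that sampling errors in some arms cause only $o(\log T)$ loss through the other arms and resources.

Sections 2 and 3 give the model and the algorithms. Section 4 states the results, Section 5 evaluates them on an example, and Section 6 concludes. The proofs are in Appendix A.

## 2 Dynamic Pricing Model

### 2.1 Formulation

There are $N$ products, $M$ resources, $T$ periods and $K$ price vectors, also called arms. Resource $j$ starts with $c_jT$ units, where $c_j>0$ is fixed. We treat time as resource $0$, with $c_0=1$. Write $c=(c_0,\dots,c_M)$ and $c_{\min}=\min_jc_j$.

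In period $t$ the retailer offers an arm $k_t$. It observes a revenue $R_t\in[0,1]$, a consumption vector $Q_t\in[0,1]^{M+1}$ whose time coordinate is $1$, and a *signal* $Y_t$ used for learning. The successive outcomes of each arm are i.i.d., and different arms are independent. Let $N_k(t)$ count the offers of arm $k$ through period $t$, and let
$$b_t=Tc-\sum_{s<t}Q_s$$
be the remaining capacity. If demand cannot be met, that period's revenue is lost and the season ends.

The signal has $L$ **independent** components, each with finitely many values. Its law under arm $k$ is an unknown point $d_k$ of a product of simplices $\Theta$, possibly on the boundary. Mean revenue and mean consumption are $r_k(d_k)$ and $A_k(d_k)$, for known affine maps
$$r_k:\Theta\to[0,1],\qquad A_k:\Theta\to\{1\}\times[0,1]^M.$$
We omit the argument when it is $d_k$. The signal is *exact* if $R_t$ and $Q_t$ equal the values of these maps at the point mass on $Y_t$.

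### 2.2 Model Discussion

After a change of units, three choices of signal cover the cases of interest.

1. **Independent Bernoulli demands.** Take $L=N$ and let the signal be the demand vector. With prices $p_{ik}$, resource requirements $a_{ij}$ and purchase probabilities $\vartheta_i$, we have $r_k(\vartheta)=\sum_ip_{ik}\vartheta_i$ and $A_{jk}(\vartheta)=\sum_ia_{ij}\vartheta_i$. This gives FSW's Algorithms 1 and 2. Their TS-general is the case $L=M+1$, when its indicators are independent.
2. **Correlated demand with finitely many baskets.** Take $L=1$ and let the signal be the basket purchased.
3. **Arbitrary bounded demand** $\omega\in[0,\bar\omega]^N$. Take $L=1$ and draw $Y\in\{0,\dots,N\}$ with $P(Y=i\mid\omega)=\omega_i/(N\bar\omega)$ for $i\ge1$. This needs only $N+1$ posterior parameters per arm.

The first two signals are exact. FSW allow correlated products while keeping one Beta posterior per product. Proposition 2 shows why we exclude that combination.

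## 3 Thompson Sampling Algorithms with Limited Inventory

For $\theta\in\Theta^K$, let $r(\theta)$ have entries $r_k(\theta_k)$ and let $A(\theta)$ have columns $A_k(\theta_k)$. Define
$$LP(\theta,z):\qquad f(\theta,z)=\max\{r(\theta)\cdot x:\ A(\theta)x\le z,\ x\ge0\}.$$
Write $|x|=\sum_kx_k$ and $|x|_S=\sum_{k\in S}x_k$.

**Algorithm 1 (TS-fixed and TS-update, from FSW).** In each period $t$:

1. *Sample.* Draw each $\theta_k(t)$ independently from the posterior of $d_k$ under the uniform prior. This posterior is a product of Beta or Dirichlet laws.
2. *Optimize.* Let $x(t)$ solve $LP(\theta(t),c)$ for TS-fixed, or $LP(\theta(t),b_t)$ for TS-update. Break ties by any measurable rule.
3. *Offer.* Draw $k_t$ from $\pi_t=x(t)/|x(t)|$.
4. *Update.* Record the outcome. Stop if some coordinate of $b_{t+1}$ is nonpositive.

FSW write the right-hand side of TS-update as $b_t/(T-t+1)$, which gives the same $\pi_t$. Their 2018 version replaces the normalization in step 3 by a shut-off price. We analyze the 2015 version.

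## 4 Theoretical Analysis

### 4.1 Benchmark and Linear Programming Relaxation

Let $\mathrm{Rev}(T)$ be a policy's revenue, and $\mathrm{Rev}^*(T)$ that of the best policy that knows demand. Let $f^*=f(d,c)$. We assume $f^*>0$, since otherwise no policy earns anything. Define
$$\mathrm{Regret}(T)=E[\mathrm{Rev}^*(T)]-E[\mathrm{Rev}(T)],\qquad \mathrm{Loss}(T)=f^*T-E[\mathrm{Rev}(T)].$$

For an optimal dual solution $\lambda\ge0$ of $LP(d,c)$, put
$$g_k(\vartheta)=r_k(\vartheta)-\lambda\cdot A_k(\vartheta),\qquad\Delta_k=-g_k(d_k)\ge0.$$
Arm $k$ is *tight* if $\Delta_k=0$ and *suboptimal* otherwise. If $\tau\le T$ is the last period played, optional stopping gives, for every policy,
$$\mathrm{Loss}(T)=\sum_k\Delta_kE[N_k(\tau)]+E[\lambda\cdot b_{\tau+1}]+O(1).\tag{1}$$
Every coordinate of $b_{\tau+1}$ is at least $-1$. Applying (1) to the best policy therefore gives $\mathrm{Regret}(T)\le\mathrm{Loss}(T)+O(1)$.

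Let $\mathrm{KL}(d_k,\vartheta)$ be the Kullback–Leibler divergence, summed over the $L$ components. For $F\subset\Theta$, let $\mathcal K_k(F)=\inf_{\vartheta\in F}\mathrm{KL}(d_k,\vartheta)$, with $\inf\emptyset=\infty$. Define
$$C^*=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_k(\{g_k\ge0\})}.$$

An instance is **regular** if $\lambda$ is unique and $\mu:=\min_k\lambda\cdot A_k>0$. One non-degenerate optimal vertex already makes $\lambda$ unique, so the first condition is weaker than FSW's assumption. The second condition holds if every $r_k$ is positive. Both hold if the primal optimum is unique and non-degenerate (Fact B.4).

### 4.2 Analysis of TS-update

**Theorem 1.** *On every regular instance, the regret and the loss of TS-update are at most*
$$(C^*+o(1))\log T.$$
*Both are $O(1)$ if, in addition, the primal optimum is unique and $\max_\Theta g_k<0$ for every suboptimal arm.*

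*Proof Sketch.* We follow the algorithm while its remaining capacities stay in roughly the right proportions. Part I shows that arms are offered with clearly overoptimistic samples only $O(1)$ times. Part II deduces that offers of clearly unprofitable samples, together with planned slack in valuable resources, total $o(\log T)$. The remaining offers of a suboptimal arm need a sample near $\{g_k\ge0\}$, and counting them gives $C^*$. Part III shows that the leftover capacity is worth $o(\log T)$. The full proof is in Appendix A.2. □

Call a policy *uniformly good* if its regret is $O(T^a)$ for every $a>0$ on every regular instance.

**Proposition 1.**

*(a) Suppose the signal is exact and each set $A_k(\Theta)$ spans $\mathbb R^{M+1}$. On a regular instance with all $r_k>0$, every uniformly good policy has*
$$\liminf_{T\to\infty}\mathrm{Regret}(T)/\log T\ge C^*.$$

*(b) Suppose the dual solution is not unique, and the consumption of resources $1,\dots,M$ has a nonsingular covariance matrix under every arm. Then every policy, even one that knows demand, has $\mathrm{Loss}(T)=\Omega(\sqrt T)$.*

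In the Bernoulli model, the spanning condition says that $(a_{ij})$ has rank $M$. TS-update is uniformly good, so under (a) its regret *equals* $(C^*+o(1))\log T$. Part (b) shows that dual uniqueness cannot be dropped from the bound on the loss. Vera and Banerjee (2021) exhibit the same $\sqrt T$ gap for accept/reject problems.

### 4.3 The Square-Root Regime

**Theorem 2.** *On every instance, degenerate or not, the regret and the loss of TS-fixed and TS-update are $O(\sqrt T)$.*

**Theorem 3.** *Suppose the signal is exact and $LP(d,c)$ has a unique, non-degenerate optimum $x^*$, with binding rows $J\subset\{0,\dots,M\}$. Let $\Sigma$ be the covariance of one period's consumption when the arm is drawn from $x^*/|x^*|$, and let $\mathcal G\sim N(0,|x^*|\Sigma)$. Then TS-fixed satisfies*
$$\mathrm{Regret}(T)=(\kappa^*+o(1))\sqrt T,\qquad\kappa^*=f^*\,E\Big[\max_{j\in J}\mathcal G_j/c_j\Big].$$
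*Moreover, $\kappa^*>0$ if and only if $x^*$ uses at least two arms.*

Flajolet and Jaillet (2015) observe that drawing arms from a known $x^*$ already loses order $\sqrt T$. The proof of Theorem 3 shows that this static policy has the same coefficient $\kappa^*$. Thus the leading loss of TS-fixed comes entirely from ignoring current inventory.

Our last result concerns the independence assumption.

**Proposition 2.** *Fix $N$ and $\epsilon>0$. There is an instance with $N$ correlated Bernoulli demands, two arms and a unique non-degenerate LP optimum on which both algorithms, run with one Beta posterior per product, have regret $\Omega(T^{1-1/N-\epsilon})$.*

Hence FSW's Theorem 1 does not hold as stated for $N\ge3$ correlated products. Their Lemma 2 factors an expectation across products, which requires independence. Signals 2 and 3 of Section 2.2 avoid the problem. Fan and Glynn (2021) study related failures of misspecified bandit algorithms.

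## 5 Numerical Illustration

FSW's single-product example has prices $29.90, 34.90, 39.90, 44.90$ and purchase probabilities $0.8,0.6,0.3,0.1$. Table 2 evaluates our formulas for their three inventory levels.

| Inventory | $(\lambda_0,\lambda_1)$ | Loss of TS-fixed | Loss of TS-update |
|---|---|---|---|
| $0.25T$ | $(0.75,\ 37.4)$ | $\approx6.98\sqrt T$ | $O(1)$ |
| $0.5T$ | $(3,\ 29.9)$ | $\approx7.16\sqrt T$ | $\approx40.9\log T$ |
| $0.6T$ | not unique | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

*Table 2: Leading terms of the loss, in dollars.*

In the first row, both unused prices are below the shadow price $37.4$, so no demand rate makes them attractive. In the second, only the price $44.90$ contributes. It has $g(\vartheta)=15\vartheta-3$, so $C^*=1.5/\mathrm{KL}(0.1,0.2)$.

## 6 Conclusion

Putting current inventory into the LP turns Thompson sampling from a $\sqrt T$ algorithm into an asymptotically optimal one on regular instances. All our bounds are problem-dependent, and their unspecified constants may be exponential in the dimensions. When the dual solution is not unique, we bound the regret of TS-update against the best dynamic policy by $O(\sqrt T)$ but do not determine its order.

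## A Proofs for Section 4

### A.1 Preliminaries

The letter $C$ denotes a positive constant that may change from line to line. It may depend on the instance and on previously fixed parameters, but not on $T$, $t$ or $n$. The norm $\|\cdot\|$ is the $\ell_1$ norm. In this norm $\Theta$ has diameter at most $2L$, and $r_k$ and each coordinate of $A_k$ are 1-Lipschitz. Open sets are relative to $\Theta$.

Let $\mathcal F_{t-1}$ be the history before period $t$, including past samples. Since TS-fixed uses neither $T$ nor current inventory to choose arms, we let it run forever in the analysis. For TS-update, no arm is offered after $\tau$, and all per-period quantities are then set to zero.

Let $X_1,\dots,X_m$ be the sets of arms used by the optimal vertices of $LP(d,c)$. Define
$$h_t=\frac1{|x(t)|},\qquad \xi_t=Q_t-A\pi_t,$$
$$e_t=\sum_k\pi_t(k)\|\theta_k(t)-d_k\|,\qquad u_t=\min_{v\le m}\max_{k\in X_v}\|\theta_k(t)-d_k\|.$$
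The vector $\xi_t$ has mean zero given $\mathcal F_{t-1}$ and $\theta(t)$.

Samples lie in the interior of $\Theta$ almost surely, and we consider only such samples. The sampled LP then has positive value, so some constraint binds. With $z$ the right-hand side used in period $t$,
$$h_t\min_jz_j\le1,\qquad A\pi_t\le h_tz+e_t\mathbf 1,\qquad r\cdot\pi_t\ge h_tf(\theta(t),z)-e_t.\tag{2}$$

If $\|\theta_k-d_k\|\le u$ on some $X_v$, dividing that vertex by $1+u/c_{\min}$ makes it feasible for $LP(\theta,c)$. Hence
$$f(\theta,c)\ge f^*-Cu.\tag{3}$$

If $\theta$ and $\theta'$ agree outside a set $S$ of arms and $x'$ solves $LP(\theta',z)$, deleting the arms in $S$ from $x'$ gives
$$f(\theta,z)\ge f(\theta',z)-|x'|_S.\tag{4}$$

Let $\Pi_{k,n}$ be the posterior and $\hat d_{k,n}\in\Theta$ the empirical frequencies after the first $n$ signals of arm $k$. Set $\hat d_{k,0}=d_k$.

**Lemma 1.** *Fix an arm $k$, a closed set $F$ and a nonempty open set $G$.*

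*(a) If $0<\kappa<\mathcal K_k(F)-\mathcal K_k(G)$, the inequality $\Pi_{k,n}(F)\le Ce^{-\kappa n}\Pi_{k,n}(G)$ fails with probability at most $Ce^{-n/C}$.*

*(b) If $d_k\in G$ and $\rho_{k,n}=\Pi_{k,n}(G^c)/\Pi_{k,n}(G)$, then $\sum_{n\ge0}E\rho_{k,n}<\infty$.*

*(c) If $0<\kappa<\mathcal K_k(F)$, then $E\,\#\{t\le T:k_t=k,\ \theta_k(t)\in F\}\le(\log T)/\kappa+C$.*

*Proof.* Drop the index $k$. Put $H(a,\vartheta)=-\sum_{l,y}a_{ly}\log\vartheta_{ly}$, summing over components $l$ and values $y$. Then $\mathrm{KL}(a,\vartheta)=H(a,\vartheta)-H(a,a)$. Relative to the uniform probability on $\Theta$, the posterior has density proportional to $\ell(\vartheta)=e^{-nH(\hat d_n,\vartheta)}$.

Call the data *typical* if $(1-\beta)d\le\hat d_n\le(1+\beta)d$ coordinatewise. For fixed $\beta>0$, this fails with probability at most $Ce^{-n/C}$, by Hoeffding's inequality.

(a) If $\mathcal K(F)=\infty$, then $F$ lies in the boundary and $\Pi_n(F)=0$. Otherwise let $H_F$ and $H_G$ be the infima of $H(d,\cdot)$ over the two sets. For typical data, $\ell\le e^{-n(1-\beta)H_F}$ on $F$. Also $\ell\ge e^{-n(1+\beta)(H_G+\beta)}$ on the nonempty open set $G\cap\{H(d,\cdot)<H_G+\beta\}$. Take $\beta$ small.

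(b) By the proof of (a) with $F=G^c$, the ratio $\rho_n$ is exponentially small on typical data. Atypical data of positive probability satisfy $\mathrm{KL}(\hat d_n,d)\ge\kappa_1$ for a constant $\kappa_1>0$, by Pinsker's inequality. Put $\vartheta^\circ=(1-s)d+s\hat d_n$. Convexity of $\mathrm{KL}(\hat d_n,\cdot)$ gives $\ell(\vartheta^\circ)\ge e^{ns\kappa_1}\ell(d)$.

The set $(1-s')\vartheta^\circ+s'\Theta$ has measure $(s')^{\dim\Theta}$, and on it $\ell\ge(1-s')^{Ln}\ell(\vartheta^\circ)$. Choose $s$, then $s'$, so small that this set always lies in $G$ and $(1-s')^L\ge e^{-s\kappa_1/2}$. On atypical data we obtain
$$\ell(d)\,\rho_n\le Ce^{-ns\kappa_1/2}\int_\Theta\ell.$$
Because the components are independent, $\ell(d)$ is the probability of the observed sequence. Sum over atypical sequences. Since $\int_\Theta\ell$ sums to one over all sequences, $E\rho_n$ is exponentially small.

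(c) Apply (a) with $G=\Theta$. Arm $k$ is offered at most once at each count $n$. Counts below $(\log T)/\kappa$, and counts at which the inequality fails, therefore contribute at most $(\log T)/\kappa+C$ in expectation. In every other period, $\theta_k(t)\in F$ has conditional probability at most $C/T$. □

**Lemma 2.** *Fix $p\ge4$, and let $t_0$ be a finite random time with $\{t_0=t\}\in\mathcal F_{t-1}$. Uniformly in $t_0$,*
$$\Big\|\sum_{t\le n}e_t\Big\|_{L^p}\le C\sqrt n,\qquad\Big\|\sum_{t_0\le t<t_0+n}e_t\Big\|_{L^p}\le Cn^{2/3}.$$

*Proof.* By Fact B.2, replacing $e_t$ by $\|\theta_{k_t}(t)-d_{k_t}\|$ changes either sum by at most $C\sqrt n$ in $L^p$. Fix $k$. By Fact B.1, the variables
$$\zeta_t=\sqrt{N_k(t-1)+1}\,\|\theta_k(t)-\hat d_{k,N_k(t-1)}\|$$
have uniformly bounded conditional moments of each order. The counts at which $k$ is offered are distinct. Over the window, Hölder's inequality thus gives
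$$\sum_t\frac{1\{k_t=k\}\,\zeta_t}{\sqrt{N_k(t-1)+1}}\le\Big(\sum_t\zeta_t^4\Big)^{1/4}\Big(\sum_{i=1}^ni^{-2/3}\Big)^{3/4}.$$
The right side has $L^p$ norm at most $C\sqrt n$.

It remains to sum $\|\hat d_{k,i}-d_k\|$ over at most $n$ distinct counts $i$. Each term is $O(i^{-1/2})$ in every $L^q$. In the first sum all counts are below $n$, which gives $C\sqrt n$. In the second, Hölder's inequality gives the bound $n^{2/3}(\sum_{i\ge1}\|\hat d_{k,i}-d_k\|^3)^{1/3}$, and this series has finite moments of all orders. □

For the next lemma, fix open sets with $d_k\in G_k'\subset G_k$, and let $S(\theta)=\{k:\theta_k\notin G_k\}$. A *repair* of $\theta$ is a vector $\theta'$ that agrees with $\theta$ outside $S(\theta)$ and has $\theta_k'\in G_k'$ for $k\in S(\theta)$. Let $\pi_t^\theta$ be the distribution the algorithm would use in period $t$ if it drew $\theta$.

**Lemma 3.** *Let $\phi_t\ge0$ be a function of $\theta$ determined by $\mathcal F_{t-1}$. Suppose $\phi_t(\theta)\le\pi_t^{\theta'}(S(\theta))$ for every $\theta$ and every repair $\theta'$. Then $E\sum_t\phi_t(\theta(t))\le C$.*

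*Proof.* If $S(\theta)$ is empty, then $\phi_t(\theta)=0$. Fix $S\ne\emptyset$ and define $\rho_{k,n}$ using $G_k'$. Average the hypothesis over repairs drawn from the posteriors conditioned on the sets $G'_k$. Since the arms are sampled independently,
$$E\big[\phi_t(\theta(t))1\{S(\theta(t))=S\}\mid\mathcal F_{t-1}\big]\le P(k_t\in S\mid\mathcal F_{t-1})\prod_{k\in S}\rho_{k,N_k(t-1)}.$$
The vector of counts on $S$ changes whenever $k_t\in S$. Hence, on every path,
$$\sum_t1\{k_t\in S\}\prod_{k\in S}\rho_{k,N_k(t-1)}\le\prod_{k\in S}\sum_{n\ge0}\rho_{k,n}.$$
The factors on the right are independent, and they are integrable by Lemma 1(b). Sum over $S$. □

**Lemma 4.** *For both algorithms, $u_t\le U_t+2L\cdot1\{\mathcal E_t\}$, where $\|U_t\|_{L^p}\le Ct^{-1/2}$ for each fixed $p$ and $\sum_{t\le T}P(\mathcal E_t)\le C$. In particular,*
$$E\sum_{t\le T}u_t\le C\sqrt T,\qquad\sum_{t\le T}P(u_t>t^{-1/3})\le C.$$

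*Proof.* Every optimal solution dominates $1/m$ times some optimal vertex. By compactness, there are $\gamma_0>0$ and $\delta\in(0,1/2)$ with the following property. If $x\ge0$, $Ax\le c+\delta\mathbf 1$ and $r\cdot x\ge f^*-4\delta$, then for some $v$ we have $x_k\ge\gamma_0$ throughout $X_v$.

For $t\le T_0=\delta c_{\min}T$ the season has not ended. After scaling, either algorithm solves $LP(\theta(t),z_t)$ with $(1-\delta)c\le z_t\le c$. The scaled solution $x$ has $|x|\le1$, so $x\le\pi_t$.

Let $G_k=G_k'$ be small balls around $d_k$. By (3), every repair satisfies $f(\theta',z_t)\ge f^*-2\delta$. By (4), Lemma 3 applies to
$$\phi_t(\theta)=(f^*-2\delta-f(\theta,z_t))^+\,1\{t\le T_0\}.$$
So the number $B$ of periods $t\le T_0$ with $f(\theta(t),z_t)<f^*-3\delta$ has $EB\le C$. Call any other period $t\le T_0$ *good* if $e_t\le\delta$. In a good period, $\pi_t\ge\gamma_0$ throughout some $X_v$.

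Given $t\le T$, let $n=\lfloor\delta c_{\min}(t-1)\rfloor$. If fewer than half of the first $n$ periods are good, then $B\ge n/4$ or $\sum_{s\le n}e_s\ge\delta n/4$. By Lemma 2, this has probability at most $P(B\ge n/4)+Cn^{-2}$.

Otherwise one set $X_v$ serves at least $n/(2m)$ good periods. By Fact B.2, all its arms then have $N_k(n)\ge\gamma_0n/(4m)$, outside an event of probability $Ce^{-n/C}$.

For a small constant $\gamma>0$, let $\mathcal E_t$ be the event that no $X_v$ has $N_k(t-1)\ge\gamma t$ for all its arms. Summing the bounds above, and bounding the first few terms by one, gives $\sum_tP(\mathcal E_t)\le C(1+EB)$. Finally, take
$$U_t=\sum_k1\{N_k(t-1)\ge\gamma t\}\,\|\theta_k(t)-d_k\|.$$
Fact B.1 bounds the sampling error. Fact B.2 bounds $\max_{\gamma t\le i\le t}\|\hat d_{k,i}-d_k\|$. The last claim follows from Markov's inequality with $p=12$. □

### A.2 Proof of Theorem 1

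Assume the instance is regular, and define
$$\mathcal S=\{z:\ z\ge(1-\eta)c,\ \ \lambda\cdot z\le(1+\eta)f^*\}.$$

**Lemma 5.** *There are $\eta\in(0,1/2)$ and $\alpha,\delta_0,C_0>0$ with the following property. Let $z\in\mathcal S$ and $s\ge0$. Suppose every tight arm has $\|\theta_k-d_k\|\le\delta_0$ and $g_k(\theta_k)\ge-s$. Then every optimal primal-dual pair $(x,\lambda')$ of $LP(\theta,z)$ satisfies*
$$\alpha\max_kg_k(\theta_k)\le\alpha\|\lambda'-\lambda\|\le f(\theta,z)-\lambda\cdot z+C_0s\le\sum_kx_kg_k(\theta_k)+C_0s.\tag{5}$$

*Proof.* The first and last inequalities follow from dual and primal feasibility. For the middle one, consider the cone generated by the tight columns $A_k$ and the unit vectors of the rows with $\lambda_j=0$. It contains $c$ by complementary slackness.

If $c$ were a boundary point, some $y\ne0$ would have $y\cdot c=0$ and a nonnegative inner product with every generator. Adding a small positive multiple of $y$ to $\lambda$ would give another dual optimum. So $c$ is interior.

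It follows that, for some $C_1$, the combinations of generators with coefficients in $[0,C_1]$ cover a ball around $c$. Replace each tight column by $A_k(\theta_k)$. The support function of this polytope changes by $O(\delta_0)$, so for small $\delta_0$ the new polytope contains the ball of half the radius. For each $z'$ in that ball, the corresponding combination shows
$$f(\theta,z')\ge\lambda\cdot z'-C_0s,\qquad C_0=KC_1.$$

Now take $z\in\mathcal S$ and $\|y\|_\infty\le\alpha$. Form $z'$ from $z+y$ by capping at $c_j$ each coordinate with $\lambda_j=0$. The definition of $\mathcal S$ gives $\|z'-c\|\le C(\eta+\alpha)$. For small $\eta$ and $\alpha$, therefore,
$$\lambda\cdot(z+y)-C_0s\le f(\theta,z+y)\le f(\theta,z)+\lambda'\cdot y.$$
Maximize $(\lambda-\lambda')\cdot y$ over $y$. □

Define a clock by $W_1=T$ and $W_{t+1}=(1-h_t)W_t$, and put $Z_t=b_t/W_t$. Let $\sigma$ be the first $t$ with $Z_t\notin\mathcal S$ or $W_t<4/c_{\min}$.

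For $t<\sigma$, every coordinate of $b_t$ is at least $2$. So the season continues and $h_t\le1/2$. Moreover, $x=x(t)/W_t$ solves $LP(\theta(t),Z_t)$ and satisfies
$$|x|\ge c_{\min}/2,\qquad\sum_kx_k\,\lambda\cdot A_k(\theta_k(t))\le2f^*.\tag{6}$$
These bounds hold for every possible sample in period $t$.

**Part I: Overoptimistic offers.** We show that for each $\delta>0$ and each arm $k$,
$$E\,\#\{t<\sigma:\ k_t=k,\ g_k(\theta_k(t))\ge\delta\}\le C.\tag{7}$$

Let $F=\{g_k\ge\delta\}$. We may assume $\mathcal K_k(F)<\infty$, since otherwise $F$ is a null set. Let $\vartheta^*$ attain $\mathcal K_k(F)$. By convexity, every point strictly between $d_k$ and $\vartheta^*$ has smaller divergence. Choose such a point with $g_k>0$. If $k$ is tight, every such point qualifies, and we choose one at distance less than $\delta_0$ from $d_k$.

Let $G$ be a small open ball around the chosen point. Then $\mathcal K_k(G)<\mathcal K_k(F)$, and $g_k\ge\epsilon'$ on $G$ for some $\epsilon'>0$. If $k$ is tight, $G$ also lies within $\delta_0$ of $d_k$.

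Suppose $t<\sigma$, $\theta_k\in G$, and $\|\theta_l-d_l\|<\delta'$ for all $l\ne k$. For small $\delta'$, (6) gives $\sum_{l\ne k}x_l\le4f^*/\mu$. Then (5) gives $\alpha\epsilon'\le x_k+C\delta'$, with $C$ independent of $\delta'$. Fix $\delta'$ small enough that $x_k\ge\alpha\epsilon'/2$. It follows that $\pi_t^\theta(k)\ge1/C$.

Define $\rho_{l,n}$ using the balls of radius $\delta'$, and put $\Gamma_t=\prod_{l\ne k}(1+\rho_{l,N_l(t-1)})$. With $n=N_k(t-1)$, we have shown that for $t<\sigma$,
$$\Pi_{k,n}(G)\le C\,\Gamma_t\,P(k_t=k\mid\mathcal F_{t-1}).$$
Whenever the inequality of Lemma 1(a) holds at $n$, this yields
$$P(\theta_k(t)\in F\mid\mathcal F_{t-1})\le Ce^{-\kappa n}\,\Gamma_t\,P(k_t=k\mid\mathcal F_{t-1}).$$
The expected sum of the right side over $t$ is at most
$$C\sum_{n\ge0}e^{-\kappa n}\;E\prod_{l\ne k}\Big(1+\sum_{i\ge0}\rho_{l,i}\Big),$$
which is finite by Lemma 1(b). Counts at which the inequality fails contribute a bounded expected number of offers. This proves (7).

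**Part II: Wasteful decisions.** Fix $\epsilon>0$. Define the value of planned slack and the total waste by
$$v_t=\lambda\cdot\big(h_tb_t-A(\theta(t))\pi_t\big)\ge0,\qquad w_t=v_t+\epsilon\,\pi_t\{k:g_k(\theta_k(t))<-\epsilon\}.$$
We show that
$$E\sum_{t<\sigma}w_t=o(\log T).\tag{8}$$

Put $C_2=(C_0+4f^*/\mu)/\alpha$. Fix a positive $\delta_1\le\min\{\delta_0,1/(4C_2)\}$ so small that $\|\vartheta-d_k\|\le\delta_1$ implies $\lambda\cdot A_k(\vartheta)>\mu/2$. Next take any $\delta>0$ such that $2C_2\delta$ is smaller than $\epsilon$ and than every positive $\lambda_j$. Note that $\delta_1$ does not depend on $\delta$.

For tight arms set
$$G_k=\{\|\vartheta-d_k\|<\delta_1,\ |g_k(\vartheta)|<\delta\},\qquad G_k'=G_k\cap\{g_k>-\delta/2\}.$$
For suboptimal arms set
$$G_k=G_k'=\{\lambda\cdot A_k(\vartheta)>\mu/2,\ g_k(\vartheta)<\delta\}.$$

Fix $t<\sigma$, a sample $\theta$ and a repair $\theta'$. Write $S=S(\theta)$ and $z=Z_t$. Let $x$ and $x'$ be the scaled solutions the algorithm would choose, and let $\lambda'$ be dual optimal for $LP(\theta',z)$. By (6) and (5),
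$$|x'|\le4f^*/\mu,\qquad\|\lambda'-\lambda\|\le C_2\delta.$$

Put $g_k'=r_k(\theta_k)-\lambda'\cdot A_k(\theta_k)$, so that $|g_k'-g_k(\theta_k)|\le C_2\delta$. Since $\lambda'\cdot z=f(\theta',z)$,
$$f(\theta,z)=f(\theta',z)+\sum_kx_kg_k'-\lambda'\cdot(z-A(\theta)x).$$
Combining this with (4) gives
$$\sum_kx_k(g_k')^-+\lambda'\cdot(z-A(\theta)x)\le|x'|_S+\sum_kx_k(g_k')^+.\tag{9}$$

We bound $(g_k')^+$ in four cases, which together cover every arm.

- If $k\notin S$, then $g_k'\le0$ by dual feasibility.
- If $g_k(\theta_k)\ge\delta$, we use $g_k'\le1$.
- If $g_k(\theta_k)<\delta$ and $\|\theta_k-d_k\|\ge\delta_1$, then $g_k'\le(1+C_2)\delta$.
- Otherwise $k\in S$ is tight, $g_k(\theta_k)\le-\delta$, and $\|\theta_k-\theta_k'\|\le2\delta_1$. Dual feasibility at $\theta_k'$ gives
$$g_k'\le g_k(\theta_k)-g_k(\theta_k')+(\lambda-\lambda')\cdot\big(A_k(\theta_k)-A_k(\theta_k')\big)\le-\frac\delta2+2C_2\delta\delta_1\le0.$$

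By the choice of $\delta$, the left side of (9) is at least $|x|w_t/2$, with $w_t$ evaluated at $\theta$. Dividing by $|x|$ and using (6),
$$\frac{w_t}2\le C_3\,\pi_t^{\theta'}(S)+\pi_t^\theta\{k:g_k(\theta_k)\ge\delta\}+(1+C_2)\delta\;\pi_t^\theta\{k:\|\theta_k-d_k\|\ge\delta_1\},$$
where $C_3=8f^*/(\mu c_{\min})$.

Subtract the last two terms from $w_t/2$, take the positive part, and multiply by $1\{t<\sigma\}/C_3$. The result satisfies the hypothesis of Lemma 3. The two subtracted terms are controlled by (7) and Lemma 1(c), respectively. Hence
$$E\sum_{t<\sigma}w_t\le C(\delta)+C_4\,\delta\log T,$$
where $C_4$ depends on $\delta_1$ but not on $\delta$. Since $\delta$ can be arbitrarily small, (8) follows.

**Part III: Leftover capacity.** With $V=\sum_{t<\sigma}v_t$, we show that
$$E[\lambda\cdot b_\sigma]\le C(1+EV).\tag{10}$$
For $\sigma>1$ we have $\lambda\cdot b_\sigma\le2f^*W_{\sigma-1}\le4f^*W_\sigma$, so it suffices to bound $EW_\sigma$.

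We have $Z_1=c$ and, for $t<\sigma$,
$$Z_{t+1}-Z_t=\frac{\big(h_tb_t-A(\theta(t))\pi_t\big)+\big(A(\theta(t))-A\big)\pi_t-\xi_t}{W_{t+1}}.$$
The first vector in the numerator is nonnegative and has inner product $v_t$ with $\lambda$. The second has coordinates at most $e_t$ in absolute value. Thus, for a constant $\eta'>0$, the event $Z_\sigma\notin\mathcal S$ implies
$$\Big\|\sum_{t<\sigma}\frac{\xi_t}{W_{t+1}}\Big\|+\sum_{t<\sigma}\frac{e_t+v_t}{W_{t+1}}\ge\eta'.\tag{11}$$
The clock also satisfies, for $t<\sigma$,
$$2f^*(W_t-W_{t+1})\ge h_t\,\lambda\cdot b_t\ge\lambda\cdot A(\theta(t))\pi_t\ge\mu-\|\lambda\|e_t.\tag{12}$$

Take an integer $q$ above a large constant. For $i\ge0$ put $q_i=2^iq$ and $n_i=\lceil4f^*q_i/\mu\rceil$. The block
$$\mathcal B_i=\{t<\sigma:\ q_i\le W_t<2q_i\}$$
is an interval, possibly empty. It starts at the first time $t_i$ at which $W_t<2q_i$ or $t=\sigma$. Consider the conditions
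$$\sum_{t_i\le t<t_i+n_i}e_t\le q_i^{3/4},\qquad\Big\|\sum_{t_i\le t<t_i+n_i}1\{t\in\mathcal B_i\}\frac{\xi_t}{W_{t+1}}\Big\|\le q_i^{-1/4}.\tag{13}$$

The first fails with probability at most $Cq_i^{-2}$, by Lemma 2 with $p=24$. For the second, $W_{t+1}$ is known before $k_t$ is drawn, so the summands are martingale differences of size $O(1/q_i)$. It fails with probability at most $Ce^{-\sqrt{q_i}/C}$. Therefore (13) holds for all $i$ outside an event of probability $Cq^{-2}$.

Suppose (13) holds for all $i$. By (12), each block has at most $n_i$ periods. If also $W_\sigma\ge q$, then the blocks cover all $t<\sigma$, and $Z_\sigma\notin\mathcal S$. The left side of (11) is then at most $Cq^{-1/4}+V/q$. For large $q$, this gives
$$P(W_\sigma\ge q)\le Cq^{-2}+P(V\ge\eta'q/2).$$
Summing over $q$ proves (10).

**Combining Parts I, II and III.** Counting only revenue earned before $\sigma$,
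$$\mathrm{Loss}(T)\le\sum_k\Delta_kE[N_k(\sigma-1)]+E[\lambda\cdot b_\sigma].\tag{14}$$
The last term is $o(\log T)$ by (8) and (10).

Fix a suboptimal arm $k$ and $\epsilon<\Delta_k$. Its offers with $g_k(\theta_k(t))<-\epsilon$ number $o(\log T)$ in expectation, by (8). Lemma 1(c) counts the rest, so
$$\limsup_{T\to\infty}\frac{E[N_k(\sigma-1)]}{\log T}\le\frac1{\mathcal K_k(\{g_k\ge-\epsilon\})}.$$
As $\epsilon\downarrow0$, the denominator increases to $\mathcal K_k(\{g_k\ge0\})$, by compactness and lower semicontinuity. This proves the first claim.

For the second claim, the tight arms are exactly those used by the unique optimum (Fact B.4). Suppose $t<\sigma$ and $u_t$ is below a small constant. Only tight arms can have $g_k(\theta_k(t))>0$, so (5) and (6) put every sampled dual solution within $Cu_t$ of $\lambda$. By complementary slackness, $v_t=0$ and no suboptimal arm is offered. By Lemma 4, the other periods number $O(1)$ in expectation, and $v_t\le C$ by (6). Now (10) and (14) give bounded loss. □

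**The benchmark.** Consider the known-demand policy that runs TS-update with $\theta(t)\equiv d$. It has $e_t=0$. Before $\sigma$ its dual solution is $\lambda$, by (5), so $v_t=0$ and it offers no suboptimal arm. Part III and (14) apply unchanged. Together with (1), they show that on regular instances
$$\mathrm{Regret}(T)=\mathrm{Loss}(T)+O(1)\quad\text{for every policy.}\tag{15}$$

### A.3 Proof of Proposition 1

Write $N_k=N_k(\tau)$ and $\Xi=\sum_{t\le\tau}(Q_t-A_{k_t})$. For any optimal dual solution $\lambda$,
$$\Lambda:=\sum_k\Delta_kN_k+\lambda\cdot b_{\tau+1}=f^*T-\sum_kr_kN_k-\lambda\cdot\Xi.\tag{16}$$
We have $\Lambda\ge-C$ and $E\Lambda=\mathrm{Loss}(T)+O(1)$.

**(a)** Fix a suboptimal arm $k$ with $\mathcal K:=\mathcal K_k(\{g_k\ge0\})<\infty$, and let $\vartheta^*$ attain $\mathcal K$. Finite divergence means that the segment from $d_k$ to $\vartheta^*$ can be extended slightly beyond $\vartheta^*$ inside $\Theta$. On the extension, $g_k>0$. So for each $\epsilon>0$, the open set
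$$\{\vartheta:\ g_k(\vartheta)>0,\ \mathrm{KL}(d_k,\vartheta)<\mathcal K+\epsilon\}$$
is nonempty. Replace $d_k$ by a point $\vartheta$ of this set, and mark quantities of the new instance with primes.

By (5), the new LP value $f'$ exceeds $f^*$. Every new optimal solution therefore uses arm $k$. If a new optimal vertex is degenerate, then $A_k(\vartheta)$ lies in the span of $c$ and at most $M-1$ other arm or slack columns. These are finitely many proper subspaces that do not depend on $\vartheta$. By the spanning assumption, we can choose $\vartheta$ to avoid all of them. The new instance then has a unique dual solution and positive mean revenues, so it is regular.

Using the old dual solution in the new instance gives
$$\sum_lr_l'N_l\le\lambda\cdot\sum_lN_lA_l'+N_k\le f^*T+N_k+C\|\Xi'\|+C.$$
By (16), $\Lambda'\ge(f'-f^*)T-N_k-C\|\Xi'\|-C$.

Put $\beta=(f'-f^*)/3$ and $\mathcal E=\{N_k\le\beta T\}$. By Fact B.2, outside an event of exponentially small $P'$-probability, $\mathcal E$ implies $\Lambda'\ge\beta T$. Uniform goodness, (15) and Markov's inequality give $P'(\mathcal E)=O(T^{a-1})$ for every $a>0$. In the original instance they give $P(\mathcal E)\to1$. Fact B.3 now yields
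$$(\mathcal K+\epsilon)\,E[N_k]\ge(1-a-o(1))\log T.$$
Let $a,\epsilon\downarrow0$, and sum over $k$ using (1) and (15).

**(b)** Let $y\ne0$ be the difference of two optimal dual solutions. Their two versions of $\Lambda$ differ by $y\cdot\Xi$, and both are at least $-C$. Hence
$$2\,\mathrm{Loss}(T)\ge E|y\cdot\Xi|-C.$$
If $E\tau<f^*T/2$, the loss is linear, so assume otherwise. Since $y\cdot c=0$, some $y_j$ with $j\ge1$ is nonzero. The covariance assumption then gives $E(y\cdot\Xi)^2\ge T/C$. Fact B.2 gives $E(y\cdot\Xi)^4\le CT^2$. By Hölder's inequality, $E|y\cdot\Xi|\ge\sqrt T/C$. □

### A.4 Proof of Theorem 2

By Lemmas 2 and 4, both algorithms satisfy $E\sum_{t\le T}(e_t+u_t)\le C\sqrt T$.

**TS-fixed.** Define $W_1=T$, $W_{t+1}=W_t-h_t$ and $D_t=cW_t-b_t$. Then $D_1=0$, and by (2),
$$D_{t+1}-D_t=Q_t-h_tc\le\xi_t+e_t\mathbf 1.\tag{17}$$
Some coordinate of $b_{\tau+1}$ is nonpositive, so
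$$W_{\tau+1}\le\max_j\frac{D_{j,\tau+1}}{c_j}\le C\Big(\Big\|\sum_{t\le\tau}\xi_t\Big\|+\sum_{t\le T}e_t\Big).\tag{18}$$
Thus $EW_{\tau+1}\le C\sqrt T$. By (2) and (3), $r\cdot\pi_t\ge h_tf^*-Cu_t-e_t$. Summing over $t\le\tau$ gives
$$E[\mathrm{Rev}(T)]\ge f^*(T-EW_{\tau+1})-C\sqrt T\ge f^*T-C\sqrt T.$$

**TS-update.** Use $W_1=T$, $W_{t+1}=(1-h_t)W_t$ and again $D_t=cW_t-b_t$. Let $\sigma'$ be the first $t$ with $W_t<1$ or $\min_jb_{j,t}\le1$. Before $\sigma'$ the season continues and $h_t<1$.

Fix $j$ and $t<\sigma'$. Let $E_t$ denote expectation given $\mathcal F_{t-1}$ and $\theta(t)$. By (2),
$$D_{j,t+1}=(1-h_t)D_{j,t}+Q_{j,t}-h_tb_{j,t}\le(1-h_t)D_{j,t}^++\xi_{j,t}+e_t.$$
If $D_{j,t}\le-1$, then $D_{j,t+1}\le D_{j,t}+Q_{j,t}\le0$. Otherwise $b_{j,t}\le(c_j+1)W_t$, so
$$E_t\xi_{j,t}^2\le E_tQ_{j,t}\le h_t(c_j+1)W_t+e_t.$$
In both cases,
$$E_t(D_{j,t+1}^+)^2\le\big((1-h_t)D_{j,t}^++e_t\big)^2+h_t(c_j+1)W_t+e_t.$$

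Define $\Psi_{j,t}=\big((D_{j,t}^+)^2+2(c_j+1)W_t\big)^{1/2}$, which is at least $1$ before $\sigma'$. The last display gives
$$E_t\Psi_{j,t+1}^2\le(1-h_t/2)\Psi_{j,t}^2+Ce_t\Psi_{j,t}.$$
By concavity of the square root, $E_t\Psi_{j,t+1}\le(1-h_t/4)\Psi_{j,t}+Ce_t$. Sum over $t<\sigma'$ and use $\Psi_{j,1}\le C\sqrt T$. With $\bar D_t=\max_jD_{j,t}^+/c_j$, we obtain
$$E\bar D_{\sigma'}+E\sum_{t<\sigma'}h_t\bar D_t\le C\sqrt T.$$
In particular, $EW_{\sigma'}\le1/c_{\min}+E\bar D_{\sigma'}\le C\sqrt T$.

Before $\sigma'$ we have $b_t\ge(W_t-\bar D_t)c\ge0$, and (2) gives $h_t(W_t-\bar D_t)\le1/c_{\min}$. Hence, by (2) and (3),
$$r\cdot\pi_t\ge h_t(W_t-\bar D_t)f(\theta(t),c)-e_t\ge f^*(W_t-W_{t+1})-f^*h_t\bar D_t-Cu_t-e_t.$$
Summing over $t<\sigma'$ gives $E[\mathrm{Rev}(T)]\ge f^*T-C\sqrt T$. □

### A.5 Proof of Theorem 3

Let $X$ be the set of arms used by $x^*$, and put $\pi^*=x^*/|x^*|$. Keep $W_t$ and $D_t$ from the TS-fixed part of A.4. By Fact B.4 the instance is regular, so by (15) it suffices to evaluate (1).

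**Part I: Expanding the sampled solution.** Fix a small $\delta>0$ and put
$$y_t=\pi_t\{k:\|\theta_k(t)-d_k\|\ge\delta\}+1\{u_t\ge\delta\}.$$
Lemmas 1(c) and 4 give $E\sum_{t\le n}y_t\le C\log(n+1)$. Hence $\sum_tt^{-1/4}y_t$ is integrable, and $\sum_{t\le n}y_t=O(n^{1/4})$ almost surely. By Lemma 4 and the Borel–Cantelli lemma, $u_t\le t^{-1/3}$ for all large $t$, almost surely.

Write $x=x(t)$, $\tilde A=A(\theta(t))$ and $\tilde r=r(\theta(t))$. When $u_t<\delta$, the true optimal basis is feasible in the sampled LP. Its dual vector $\hat\lambda$ is supported on $J$ and lies within $O(\delta)$ of $\lambda$. Optimality of $x$ gives
$$0\le\tilde r\cdot x-\hat\lambda\cdot c=\sum_{k\notin X}x_k(\tilde r_k-\hat\lambda\cdot\tilde A_k)-\sum_{j\in J}\hat\lambda_j(c-\tilde Ax)_j.$$
The coefficient of $x_k$ is at most $-\Delta_k/2$ if $\|\theta_k(t)-d_k\|<\delta$, and at most $1$ otherwise. Also $\hat\lambda_j\ge\lambda_j/2$. Since $x\le\pi_t$,
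$$\sum_{k\notin X}x_k+\sum_{j\in J}(c-\tilde Ax)_j\le Cy_t.\tag{19}$$
This bound is trivial when $u_t\ge\delta$.

By (19), suboptimal arms contribute $O(\log T)$ to (1). Since $A_{J,X}$ is invertible, (19) also gives $\|\pi_t-\pi^*\|\le C(u_t+y_t)$. Therefore $N_k(n)=\pi^*_kn+O(n^{2/3})$ almost surely, by Fact B.2. For $j\in J$, (17) becomes
$$D_{j,t+1}-D_{j,t}=\xi_{j,t}-\big((\tilde A-A)\pi^*\big)_j+O(u_t^2+y_t).\tag{20}$$

**Part II: The limit law.** Define the vector martingales
$$S^k(n)=\sum_{t\le n}1\{k_t=k\}(Q_t-A_k),\qquad S=\sum_kS^k,\qquad S'(n)=\sum_{t\le n}(A_{k_t}-A\pi_t).$$
Then $\sum_{t\le n}\xi_t=S(n)+S'(n)$. The order estimates in this part hold almost surely.

For $k\in X$, the conditional mean and variance of $\theta_k(t)-\hat d_{k,N_k(t-1)}$ are $O(1/t)$, by Fact B.1. Its partial sums are therefore $O(n^{1/3})$, by Fact B.2. Because the signal is exact,
$$\pi_k^*\big(A_k(\hat d_{k,N_k(t)})-A_k\big)=\frac{\pi_k^*S^k(t)}{N_k(t)}=\frac{S^k(t)}t+O(t^{-2/3}).$$
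For $k\notin X$ we have $EN_k(n)=O(\log n)$, so $S^k(t)=O(t^{1/4})$ by the argument used for $y_t$. Summing (20) gives, for $j\in J$,
$$D_{j,n+1}=S_j(n)-\sum_{t<n}\frac{S_j(t)}t+S_j'(n)+O(n^{1/3}).$$

The increments of $S$ and $S'$ are conditionally uncorrelated. By Fact B.2, $T^{-1/2}(S,S')(\lfloor T\,\cdot\rfloor)$ converges to a pair of independent Brownian motions $(B,B')$. Their covariances are the within-arm and between-arm covariances under $\pi^*$, and these sum to $\Sigma$.

The bound $E\sum_{t\le\epsilon T}\|S(t)\|/t\le C\sqrt{\epsilon T}$ controls the singularity at zero. So the $J$ coordinates of $T^{-1/2}D_{\lfloor Ts\rfloor+1}$ converge, as processes, to those of
$$B(s)-\int_0^s\frac{B(v)}v\,dv+B'(s)=\int_0^s\Big(1-\log\frac sv\Big)dB(v)+B'(s).$$
Since $\int_0^s(1-\log(s/v))^2dv=s$, this vector has law $N(0,s\Sigma)$. This identity for Brownian motion is classical; see Jeulin and Yor (1990).

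Average consumption converges to $A\pi^*$. Hence $\tau/T\to|x^*|$, and for large $T$ the first row exhausted belongs to $J$. It follows that $W_{\tau+1}=\max_{j\in J}D_{j,\tau+1}/c_j+O(1)$. Consequently,
$$\frac{\lambda\cdot b_{\tau+1}}{\sqrt T}=\frac{f^*W_{\tau+1}-\lambda\cdot D_{\tau+1}}{\sqrt T}\ \Longrightarrow\ f^*\max_{j\in J}\frac{\mathcal G_j}{c_j}-\lambda\cdot\mathcal G.\tag{21}$$

**Part III: Convergence of expectations.** Dual feasibility, (2) and (3) give
$$-\lambda\cdot(D_{t+1}-D_t)=h_tf^*-\lambda\cdot Q_t\le Cu_t+e_t-\lambda\cdot\xi_t.$$
Together with (18) and $\lambda\cdot b_{\tau+1}\ge-C$, this yields
$$|\lambda\cdot b_{\tau+1}|\le C\Big(1+\Big\|\sum_{t\le\tau}\xi_t\Big\|+\sum_{t\le T}(e_t+u_t)\Big).$$
Divide by $\sqrt T$. By Lemmas 2 and 4, the right side becomes a term bounded in $L^2$ plus a term tending to zero in $L^1$. So the left side of (21) is uniformly integrable, and its mean tends to $\kappa^*$.

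Finally, $|J|=|X|$. If $|X|=1$, then $\kappa^*=0$. Otherwise take distinct $j,j'\in J$. Under $\pi^*$, the variable $Q_j/c_j-Q_{j'}/c_{j'}$ has mean zero. It is not identically zero, because the rows of $A_{J,X}$ are linearly independent. So it has positive variance, and $\kappa^*>0$. □

### A.6 Proof of Proposition 2

Fix $0<y<\beta<1/2$. Arm 1 prices each product at $1/N$. Under it the customer buys all products with probability $1/2$ and nothing otherwise. Arm 2 prices each product at $\beta/N$, and the customer always buys everything.

There is one resource, with $c_1=1$ and $a_{i1}=1/(2N)$, so inventory never binds. The unique optimum $x^*=(1,0)$ is non-degenerate. Both algorithms offer the arm with the larger sampled revenue, and the regret is $(1/2-\beta)E[N_2(T)]$.

The first $n$ outcomes of arm 1 are all empty baskets with probability $2^{-n}$. After these outcomes, the variables $-(n+1)\log(1-\theta_{i1})$, for $i\le N$, are independent standard exponentials. Put $a=-\log(1-y)$. Jensen's inequality and a Chernoff bound give, for $s\in(0,1)$,
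$$P\Big(\frac1N\sum_i\theta_{i1}\ge y\Big)\le s^{-N}e^{-(1-s)N(n+1)a}.$$
Let $n$ be the least nonnegative integer for which this is at most $1/(2T)$. Then $n=\log T/((1-s)Na)+O(1)$.

After $i$ offers of arm 2, its sampled revenue is at least $y$ with probability at least $(1-(y/\beta)^{i+1})^N$. Hence, once arm 1 has produced these $n$ outcomes, it is never offered again with probability at least
$$\frac12\prod_{i\ge1}\big(1-(y/\beta)^i\big)^N>0.$$
Therefore $P(N_1(T)\le n)\ge2^{-n}/C$, and the regret is
$$\Omega\big(T^{\,1-\log2/((1-s)Na)}\big).$$
Choose $s$ close to $0$ and $y$ close to $1/2$. □

## B Useful Facts

**Fact B.1** (Marchal and Arbel, 2017). A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian about its mean, with variance proxy at most $1/(4(a+b+1))$. Dirichlet coordinates are Beta distributed. Hence, given any data, a draw $\theta\sim\Pi_{k,n}$ satisfies
$$E\|\theta-\hat d_{k,n}\|^p\le C_p(n+1)^{-p/2},\qquad\|E\theta-\hat d_{k,n}\|\le C/(n+1).$$

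**Fact B.2** (Hall and Heyde, 1980; Ethier and Kurtz, 1986, Chapter 7). Let $S(n)=\sum_{t\le n}\chi_t$ be a real martingale with $|\chi_t|\le a$.

- The Azuma–Hoeffding inequality gives $P(\max_{i\le n}|S(i)|\ge x)\le2e^{-x^2/(2na^2)}$. So this maximum has $L^p$ norm at most $C_pa\sqrt n$, and $S(n)=O(n^{2/3})$ almost surely.
- If $\sum_tt^{-2/3}E[\chi_t^2\mid\mathcal F_{t-1}]<\infty$ almost surely, then $S(n)=o(n^{1/3})$ almost surely.
- For a vector martingale with bounded increments, suppose the average conditional covariance converges almost surely to a fixed matrix. Then $T^{-1/2}S(\lfloor T\,\cdot\rfloor)$ converges weakly to a Brownian motion with that covariance.

**Fact B.3** (Garivier et al., 2019). Suppose two instances with exact signals differ only in that $d_k$ is replaced by $\vartheta$. For every policy and every event $\mathcal E$ determined by its history,
$$E[N_k(\tau)]\,\mathrm{KL}(d_k,\vartheta)\ge P(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2.$$

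**Fact B.4** (linear programming duality). A non-degenerate optimal vertex determines the dual solution uniquely. If the primal and dual solutions are both unique, strict complementarity says that the tight arms are exactly the set $X$ of arms used, and that $\lambda_j>0$ exactly on the set $J$ of binding rows. At a non-degenerate vertex, $A_{J,X}$ is square and invertible.

A unique non-degenerate optimum is therefore regular. For $k\notin X$ we have $\lambda\cdot A_k\ge\Delta_k>0$. For $k\in X$, the column $A_k$ is nonzero on $J$, so again $\lambda\cdot A_k>0$.
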